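# Adaptive Partition Factor Analysis for Binary Data: Generic Identifiability up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive partition factor analysis separates latent factors shared by all units from specific factors, which unobserved Bernoulli switches activate in some units only. Its probit version is used for presence–absence data, but the available identification results concern continuous responses. We find the identification threshold of the probit model, with or without intercepts, for $p\ge 11$ binary variables, any number of studies, and at least one factor of each kind.

When there are fewer parameters than free cell probabilities, almost every parameter is globally identified among all models with no more parameters, up to latent scales and a signed permutation of the specific factors. When there are more, no nonconstant rational function of the normalized shared covariance and specific loadings is generically identified, even locally. The number of identifiable specific factors is therefore exponential in $p$, already in a single study. We deduce the exact threshold for information switching. For fixed priors with densities, we also obtain posterior consistency at prior-almost every parameter below the identification threshold, with the numbers of factors unknown.

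## 1 Introduction

Ecological surveys often record only whether each species was seen at each visit. Factor models describe such data through a few latent gradients. When several surveys are combined, one wants to know which gradients act everywhere and which act on part of the sample.

Multi-study factor analysis (De Vito et al., 2019) assigns a separate loading matrix to each study, and Grabski et al. (2023) let factors belong to subsets of studies. Bortolato and Canale (2024) introduced adaptive partition factor analysis (APAFA), in which each unit has its own latent switches and the study only affects their probabilities. For unit $i$ in study $s\in\{1,\dots,S\}$, the probit version is
$$
y_{ij}=\mathbb 1(z_{ij}>0),\qquad z_i=\mu+\Lambda\eta_i+\Gamma\,\mathrm{diag}(\psi_i)\,\tilde\varphi_i+\epsilon_i . \tag{1}
$$
Here $z_i\in\mathbb R^p$, and $\eta_i\sim N(0,I_d)$, $\tilde\varphi_i\sim N(0,I_k)$, $\epsilon_i\sim N(0,\Sigma)$ and $\psi_{ih}\sim\mathrm{Ber}(\alpha_{sh})$ are independent. The matrix $\Sigma$ is diagonal with entries $\sigma_j^2>0$. Bortolato and Canale fit (1) with $\mu=0$ to Finnish bird data and give the specific factors an ecological interpretation.

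Such an interpretation requires that specific factors cannot be rotated or absorbed into the shared part. The second problem is called information switching (Chandra et al., 2024). The identification theorems of Bortolato and Canale start from the conditional covariance matrices of continuous responses. They also assume that $\Gamma$ has full column rank, which forces $k\le p$. Results for overcomplete independent component analysis (Wang and Seigal, 2024) and for several covariance matrices (Wang et al., 2026) likewise use continuous observations. Binary data reveal only a finite table, in which $2^k$ thresholded Gaussian laws have been mixed.

The usual tools for discrete data do not close this gap. The tensor arguments of Allman et al. (2009) need conditional independence given a finite latent variable, which the Gaussian factors destroy. Tetrachoric correlations apply when each study is a single thresholded Gaussian, as in Hyttinen et al. (2022), who argue heuristically that thresholding erases the information in non-Gaussian sources. With a flexible latent distribution, exact identification does fail (Cui and Xu, 2026). For mixtures of latent trait models, practice relies on parameter counting, which is only necessary, and on numerical checks (Gollini and Murphy, 2014).

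In this paper we prove that the parameter count decides generic identifiability of (1) for $p\ge11$ and $d,k\ge1$. In the case of equality we obtain only local identifiability. The result covers the model with $\mu=0$ and the model with free intercepts. Near the threshold, the number $2^k$ of mixture components is doubly exponential in $p$, far above the number of cells in a study's table.

Two earlier ideas enter the proof. Gaussian orthant probabilities satisfy a rational differential system (Plackett, 1954; Aomoto, 1977; Koyama and Takemura, 2015). Relations among solutions of such a system are controlled by a Lie algebra, a method that goes back to Ax (1971) and was developed for connections by Blázquez-Sanz et al. (2021). We determine enough of this Lie algebra to bound from below the number of parameters that a second model needs to reproduce the data.

Section 2 specifies the model and derives the identification results from one proposition, which Section 3 proves. Section 4 evaluates the threshold in two examples, and Section 5 discusses the limits of the results.

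## 2 Adaptive partition factor analysis for binary data

### 2.1 Model specification

Throughout, $p\ge11$. We treat together the *centred version* of (1), where $\mu=0$, and the *intercept version*, where $\mu$ is free. For $\psi\in\{0,1\}^k$ put
$$
C=\Lambda\Lambda^\top+\Sigma,\qquad \Omega_\psi=C+\Gamma\,\mathrm{diag}(\psi)\Gamma^\top,\qquad \pi_{s\psi}=\prod_{h=1}^k\alpha_{sh}^{\psi_h}(1-\alpha_{sh})^{1-\psi_h}.
$$
In study $s$, the law of $z_i$ is $\sum_\psi\pi_{s\psi}N(\mu,\Omega_\psi)$.

The scale of each latent coordinate is unobservable, so we normalize it.

- In the centred version, let $(\bar C,\bar\Gamma)$ be $(C,\Gamma)$ rescaled so that $\bar C$ has unit diagonal.
- In the intercept version, almost every parameter has all $\mu_j\ne0$, and the sign of $\mu_j$ is that of $\mathbb E(2y_{ij}-1)$. After rescaling, and recoding some responses, we may therefore fix $\mu=1_p$. We then put $(\bar C,\bar\Gamma)=(C,\Gamma)$.

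In both versions, $\theta=(\Lambda,\Sigma,\Gamma,\alpha)$ ranges over a set $\Theta_{d,k}$, and $\bar\theta=(\bar C,\bar\Gamma,\alpha)$ is the *normalized parameter*. "Almost every" refers to Lebesgue measure. The weights are polynomials in $\alpha$, so in proofs we allow $\alpha\in\mathbb R^{S\times k}$, which makes $\Theta_{d,k}$ open.

For $d\le p$, the matrices $C$ form a set of dimension
$$
D_d=\min\left\{p(d+1)-\binom d2,\ \binom{p+1}2\right\}
$$
(Drton et al., 2007), and $D_d=D_p$ for $d>p$. We use the following notation.

| | Centred | Intercept |
|---|---|---|
| Dimension $B$ of the set of $(\bar C,\bar\Gamma)$ | $D_d-p+pk$ | $D_d+pk$ |
| Free cell probabilities $T$ per study | $2^{p-1}-1$ | $2^p-1$ |
| Family $\mathcal P$ of subsets of $\{1,\dots,p\}$ | those of even size | all |
| Level of $J\in\mathcal P$ | half its size | its size |

The model has $N=N(d,k)=B+Sk$ parameters. The response laws are equivalent to the $ST$ sign moments
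$$
F_{sJ}(\theta)=\sum_\psi\pi_{s\psi}f_J(\Omega_\psi),\qquad f_J(\Omega)=\mathbb E\prod_{j\in J}\mathrm{sign}(z_j),\quad z\sim N(\mu,\Omega), \tag{2}
$$
indexed by the studies and the nonempty $J\in\mathcal P$. The map $F$ is real analytic.

The *shape* of $\Omega$ on a pair $\{j,l\}$ is its correlation in the centred version, and $(\Omega_{jj},\Omega_{jl},\Omega_{ll})$ in the intercept version. The shapes determine every $f_J$. Conversely, they are smooth functions of the $f_J$ with $|J|\le2$. Indeed, $f_{\{j,l\}}$ has positive derivative in the correlation, and with intercepts $f_{\{j\}}=2\Phi(\Omega_{jj}^{-1/2})-1$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 2.2 Prior specification

We call a prior *regular* if it does not depend on the sample size, is supported on $d\ge1$ and $k\ge0$, and has a Lebesgue density given $(d,k)$. The numbers of factors need not be bounded.

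An example combines cumulative shrinkage (Legramanti et al., 2020), with the spike at zero and conditioned on $d\ge1$, with continuous priors on the other parameters. Bortolato and Canale give $\mathrm{logit}(\alpha_{sh})$ a prior variance proportional to the inverse sample size. For Corollary 2, this variance must instead be fixed.

### 2.3 Identification properties

Primes denote quantities in a second model of the same version, with $d',k'\ge0$.

**Definition 1.** A parameter $\theta\in\Theta_{d,k}$ suffers from *information switching* if, for some $j\ge1$, a model with $d+j$ shared and $k-j$ specific factors gives the same response law in every study.

We compare two models along analytic families of exact fits.

**Definition 2.** A *rival* is an analytic map $\theta\mapsto\theta'$ from an open box $U\subset\Theta_{d,k}$ to $\Theta_{d',k'}$ such that $F'(\theta')=F(\theta)$. Its *size* $N'$ is the transcendence degree over $\mathbb C$ of the entries of $\bar\theta'$, viewed as functions on $U$.

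Clearly $N'\le N(d',k')$. If a rival exists, the generic rank of $F$ is at most that of $F'$.

**Lemma 1.** *For almost every $\theta$, each $\theta'$ with $F'(\theta')=F(\theta)$ is the value at $\theta$ of a rival.*

*Proof.* The analytic set $\{(\theta,\theta'):F(\theta)=F'(\theta')\}$ is a countable union of analytic manifolds. By Sard's theorem, almost every $\theta$ is a regular value of all their projections to $\Theta_{d,k}$, for all $(d',k')$. A submersion has a local analytic section through each point. ∎

The next lemma recovers the loadings from the mixture components.

**Lemma 2.** *Let $d,k\ge1$. The following holds for almost every $\theta$. Let $\theta'\in\Theta_{d',k}$, and let $\varsigma$ be an affine bijection of $\{0,1\}^k$ such that $\Omega'_\psi$ and $\Omega_{\varsigma\psi}$ have the same shapes for all $\psi$. Then $\varsigma$ is a permutation of coordinates, $\bar C'=\bar C$, and $\bar\Gamma'=\bar\Gamma$ up to this permutation and column signs.*

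*Proof.* The map $\varsigma$ preserves the edges of the cube. Consider the edge from $0$ to the $h$th unit vector, and let $\gamma$ be column $h$ of $\Gamma$. Equality of shapes gives a positive diagonal matrix $\Delta=\mathrm{diag}(\delta_j)$, a vector $g$ and a sign $\varepsilon$ with $C+\gamma\gamma^\top-\Delta C\Delta=\varepsilon gg^\top$. That is,
$$
(1-\delta_j\delta_l)C_{jl}=\varepsilon g_jg_l-\gamma_j\gamma_l . \tag{3}
$$
Here $\Delta$ is the ratio of the rescalings at the two ends of the edge, and $\varepsilon=1$ when the corresponding primed switch goes from off to on. It suffices to show that $\Delta=I$. This forces $\varepsilon=1$ and $g=\pm\gamma$ for every $h$, and hence $\varsigma(0)=0$.

Fix $\gamma$ with nonzero entries. Suppose four of the $\delta_j$ lie strictly on the same side of $1$. By (3), the corresponding $4\times4$ block of $C$ lies in an irreducible variety of dimension at most $8$, parametrized by four pairs $(\delta_j,g_j)$. This variety violates the tetrad equations, as one sees at $g=0$. It therefore does not contain the $8$-dimensional one-factor model, and almost every $C$ avoids it.

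Thus $\delta_l=1$ for at least $p-6\ge2$ indices. On these indices, (3) gives $\varepsilon=1$ and, after a global sign change, $g_l=\gamma_l$. If some $\delta_j\ne1$, then $C_{jl}/\gamma_l$ is the same for all these $l$. This fails for almost every $C$. ∎

The main step is the following proposition, proved in Section 3. Put $S_k=2^{\lfloor k/4\rfloor}$.

**Proposition 1.** *Let $d,k\ge1$ and $S\le S_k$. For a rival of size $N'\le\min(N,ST)$, at least one of the following holds.*

*(i) $N'=ST$, and no nonconstant rational function of $(\bar C,\bar\Gamma)$ is algebraic over $\mathbb C(\bar\theta')$.*

*(ii) $N'=N$. If moreover $N(d',k')\le N$, then $k'=k$ and there is an affine bijection $\varsigma$ of $\{0,1\}^k$ such that, throughout $U$, $\pi'_{s\psi}=\pi_{s,\varsigma\psi}$ and $\Omega'_\psi$ has the same shapes as $\Omega_{\varsigma\psi}$.*

The restriction on $S$ will be removed using
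$$
B<S_k\max(1,T-k). \tag{4}
$$
To verify (4), note that $B/T\le(66+11k)/1023=(k+6)/93$ for $p\ge11$. Also $\max(1,T-k)\ge T/(k+1)$, and $(k+1)(k+6)<93S_k$ for every $k$.

**Theorem 1.** *Let $p\ge11$, $S\ge1$, $d\ge1$ and $k\ge0$. In either version, the Jacobian of $F$ has rank $\min(N,ST)$ almost everywhere.*

*Suppose $N>ST$, and let $\zeta$ be a nonconstant real rational function of $(\bar C,\bar\Gamma)$. For almost every $\theta$, each neighbourhood of $\theta$ contains parameters with the same response laws and a different value of $\zeta$.*

*Proof.* For $k=0$ we have $N<ST$ and $\bar C$ is a smooth function of $F$. So let $k\ge1$. The generic rank $r_0$ of $F$ is at most $\min(N,ST)$.

Suppose first that $S\le S_k$. Through a generic point choose an affine subspace of dimension $r_0$ transverse to the fibre of $F$. By the constant rank theorem, projection onto this subspace along the fibres is a rival of size at most $r_0$. Proposition 1 gives $r_0=\min(N,ST)$.

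If $N>ST$, alternative (i) must hold for this rival. If $(F,\zeta)$ had generic rank $ST$, then $\zeta(\theta)=\zeta(\theta')$ near the generic point, contradicting (i). So $(F,\zeta)$ is a submersion almost everywhere, which proves the last claim.

Now let $S>S_k$ and $k<T$. By (4), $N<ST$, and the same strict inequality holds for the model restricted to any $S_k$ studies. By the first case, the differentials of the moments of these studies span those of $\bar C$, $\bar\Gamma$ and their own $\alpha_s$. Hence $r_0=N$.

Finally, let $S>S_k$ and $k\ge T$. The moments of $S_k$ studies have rank $S_kT$, and $B<S_k$ by (4). The generic rank of $\alpha_s\mapsto(F_{sJ})_J$ does not depend on $s$, so it must equal $T$. Thus $r_0=ST$, and every small change of the loadings and variances can be compensated by changing $\alpha$. ∎

This already locates the onset of information switching.

**Corollary 1.** *Let $p\ge11$ and $d,k\ge1$. The parameters that suffer from information switching form a null set if and only if $N(d+1,k-1)<ST$.*

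*Proof.* Since $D_{d+1}\le D_d+p$, the count $N(d+j,k-j)$ is strictly decreasing in $j$. If $N(d+1,k-1)<ST$, every switched model has smaller rank than $F$, and Lemma 1 applies.

Otherwise the image of the model $(d+1,k-1)$ contains a nonempty open set. This model is the face $\alpha_{1k}=\dots=\alpha_{Sk}=1$ of the model $(d,k)$. By continuity, $F$ maps a nonempty open set of parameters with $\alpha\in(0,1)^{S\times k}$ into that image. ∎

Theorem 1 gives generic local identifiability of $\bar\theta$ exactly when $N\le ST$. One further cell probability is enough for global identifiability.

**Theorem 2.** *Let $p\ge11$, $S\ge1$, $d,k\ge1$ and $N(d,k)<ST$. In either version, the following holds for almost every $\theta$. If $\theta'\in\Theta_{d',k'}$ gives the same response laws and $N(d',k')\le N(d,k)$, then*
$$
k'=k,\qquad D_{d'}=D_d,\qquad \bar C'=\bar C .
$$
*Moreover, after one permutation of the specific factors, $\alpha'=\alpha$ and $\bar\Gamma'=\bar\Gamma$ up to column signs.*

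*Proof.* By Lemma 1, $\theta'$ lies on a rival. By Theorem 1, $N(d',k')=N$.

Suppose $k'\ge k$. Keep any $S_0=\min(S,S_k)$ studies and freeze the true switch probabilities of the others. The true model now has fewer than $S_0T$ parameters, by the hypothesis if $S_0=S$, and otherwise by (4) and $k<T$. The primed model has no more parameters than the true one, because $k'\ge k$. Proposition 1(ii) and Lemma 2 give the conclusions for these studies. The columns of $\bar\Gamma$ are distinct up to sign, so the permutation is the same for every choice of studies.

Suppose $k'<k$, so that $d'>d$. We show that no rival exists.

If $k'\ge1$, take a point of $U$ where $F$ has rank $N$. Near this point and its primed partner, both maps have constant rank $N$ and the same local image. Hence there is a rival in the opposite direction. The preceding application of Proposition 1 then gives $k=k'$, a contradiction.

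If $k'=0$ and $S=1$, Proposition 1 gives the same contradiction directly. If $k'=0$ and $S\ge2$, all studies have the same law throughout $U$. Then $F$ does not depend on $\alpha$, contrary to Theorem 1. ∎

Suppose also that $d$ is below the Ledermann bound, that is, $d<p$ and $(p-d)^2>p+d$. Then $D_{d'}=D_d$ means $d'=d$. In this range, almost every $C$ determines $\Lambda\Lambda^\top$ and $\Sigma$ (Bekker and ten Berge, 1997), so their normalized values are identified too.

Some restriction on $N(d',k')$ is necessary, since one can always append a zero column to $\Gamma$. A regular prior discards the larger models by itself. The argument follows Doob (1949), as used for mixtures by Miller (2023).

**Corollary 2.** *Let $p\ge11$, let the prior be regular, and let the sample size of each of the $S$ studies tend to infinity. For prior-almost every parameter with $N<ST$, the posterior concentrates almost surely on the true $k$, the true $D_d$, and any neighbourhood of the true $\bar\theta$ modulo signed permutations.*

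*Proof.* By martingale convergence, posterior probabilities converge to prior probabilities conditional on $F$. Draw two parameters from this conditional law, independently given $F$. Each has the prior as its marginal law. It suffices to show that they agree, in the stated sense, almost surely when the first has $N<ST$.

Applying Lemma 1 in both directions shows that the two models almost surely have the same generic rank. By Theorem 1 they have the same parameter count. If either has a specific factor, Theorem 2 applies. If neither does, the moments of order at most two determine $\bar C$. ∎

## 3 Proof of Proposition 1

### 3.1 A differential system

Regard $f_J$ temporarily as a function of $(\mu,\Omega)$, and write $\partial_K=\prod_{j\in K}\partial/\partial\mu_j$. For $K,J\in\mathcal P$, let $M_{KJ}(\Omega)$ be $\partial_Kf_J$ evaluated at the fixed value of $\mu$. Then $M_{\emptyset J}=f_J$, and $M_{KJ}=0$ unless $K\subset J$. For $K\subset J$,
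$$
M_{KJ}=M_{KK}\,\mathbb E\Big\{\prod_{j\in J\setminus K}\mathrm{sign}(z_j)\,\Big|\,z_K=0\Big\},\qquad
M_{KK}=\frac{(2/\pi)^{|K|/2}e^{-q_K/2}}{\sqrt{\det\Omega[K]}} . \tag{5}
$$
Here $\Omega[K]$ is the principal submatrix and $q_K=\mu_K^\top\Omega[K]^{-1}\mu_K$. In particular, $M$ is triangular and invertible. The next lemma is a form of the system of Koyama and Takemura (2015).

**Lemma 3.** *We have $dM=AM$, where $A$ is a matrix of rational one-forms in $\Omega$ whose denominators are products of principal minors.*

*Proof.* Each $f=f_J$ satisfies the heat equations $\partial f/\partial\Omega_{jl}=\partial_j\partial_lf$ for $j<l$ and $\partial f/\partial\Omega_{jj}=\partial_j^2f/2$. Invariance under rescaling $z_j$ therefore gives $(\mu_j+\sum_l\Omega_{jl}\partial_l)\partial_jf=0$. For $j\in K$, apply $\partial_{K\setminus j}$ to obtain
$$
\sum_{l\in K}\Omega_{jl}\,\partial_l\partial_Kf=-\mu_j\partial_Kf-\sum_{l\notin K}\Omega_{jl}\,\partial_{K\cup l}f .
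$$
Inverting $\Omega[K]$ expresses each $\partial_l\partial_Kf$ as a combination of the $\partial_Lf$, with rational coefficients that do not depend on $J$. Doing this twice and using the heat equations proves the claim for the matrix indexed by all subsets. At $\mu=0$ that matrix is block diagonal by parity, so we may restrict to even subsets. ∎

### 3.2 The Lie algebra of a rival

Fix a rival. Let $\mathbb F$ be the fraction field of the complex-valued real analytic functions on $U$. Let $\mathbb K$ be the subfield of elements algebraic over $\mathbb C(\bar\theta')$, and let $\tau$ be the transcendence degree of $\bar\theta$ over $\mathbb K$. We form the matrices $\Omega'_{\psi'}$ from $\bar\theta'$, so their entries lie in $\mathbb K$.

A *derivation* is any $\mathbb C$-linear derivation of $\mathbb F$. We use a standard fact in characteristic zero. As $\xi$ ranges over the derivations that vanish on a subfield, the vectors $(\xi x_1,\dots,\xi x_n)$ form an $\mathbb F$-space whose dimension is the transcendence degree of $x_1,\dots,x_n$ over that subfield.

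A derivation obeys the chain rule for algebraic functions, but may violate it for transcendental ones. We measure this violation. Let $\mathbf M$ be block diagonal, with *true blocks* $M^\psi=M(\Omega_\psi)$ and *rival blocks* $M^{\psi'}=M(\Omega'_{\psi'})$. Define $\mathbf A(\xi)$ blockwise by replacing $d\Omega$ with $\xi\Omega$ in $A$, and define $\omega(\xi)$ by
$$
\xi\mathbf M=\mathbf A(\xi)\mathbf M+\mathbf M\,\omega(\xi). \tag{6}
$$
The first term on the right is the chain rule term. The map $\omega$ is $\mathbb F$-linear and vanishes on the coordinate derivations $\partial/\partial\theta_i$. Each block of $\omega(\xi)$ is supported on positions $K\subset J$ and vanishes at $(\emptyset,\emptyset)$.

For a matrix $H$ of this form, define $V(H)\in\mathbb F^{ST}$ by
$$
V(H)_{sJ}=\sum_\psi\pi_{s\psi}(M^\psi H^\psi)_{\emptyset J}-\sum_{\psi'}\pi'_{s\psi'}(M^{\psi'}H^{\psi'})_{\emptyset J}.
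$$

**Lemma 4.** *The image of $\omega$ is the $\mathbb F$-span of a Lie algebra $\mathfrak h$ of constant complex matrices. The vectors $V(H)$, $H\in\mathfrak h$, span an $\mathbb F$-space of dimension at most $N'-N+\tau$.*

*Proof.* Lemma 3 implies the rational identity $dA=A\wedge A$. Applying (6) twice therefore gives, for derivations $\xi$ and $\eta$,
$$
\omega([\xi,\eta])=\xi\,\omega(\eta)-\eta\,\omega(\xi)+[\omega(\xi),\omega(\eta)]. \tag{7}
$$
Taking $\eta=\partial/\partial\theta_i$ shows that the image of $\omega$ is stable under entrywise partial differentiation. Choose a basis of the image in reduced echelon form. The partial derivatives of a basis vector vanish in every pivot position, so they are zero. The basis is thus constant, and by (7) its complex span $\mathfrak h$ is closed under brackets.

Given $H\in\mathfrak h$, choose $\xi$ with $\omega(\xi)=H$. After subtracting coordinate derivations, we may assume $\xi\theta=0$. Apply $\xi$ to $F-F'=0$. By (6), $V(H)$ is the Jacobian of $F'$ with respect to $\bar\theta'$, applied to $\xi\bar\theta'$. The possible vectors $\xi\bar\theta'$ lie in a space of dimension
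$$
\operatorname{trdeg}\{\bar\theta'/\mathbb C(\theta)\}\le\operatorname{trdeg}\{\bar\theta'/\mathbb C(\bar\theta)\}=N'+\tau-N. \qquad ∎
$$

We now show that $\mathfrak h$ is large. Give position $(K,J)$ the degree $\mathrm{level}(J)-\mathrm{level}(K)$. Let $\mathfrak g_m$ consist of the degree-$m$ parts of those $H\in\mathfrak h$ that have no part of lower degree. Then $[\mathfrak g_m,\mathfrak g_n]\subset\mathfrak g_{m+n}$.

In each block we single out *basic entries*. To each we attach a form $\varpi$, regarded as a linear function of $\xi$.

- In the intercept version, they are the entries $(J,J)$ with $J\ne\emptyset$, and $\varpi=dq_J$.
- In the centred version, they are the entries $(K,J)$ with $J=K\cup\{j,l\}$ of degree one. Here $\varpi=d\rho/\sqrt{1-\rho^2}$, where $\rho$ is the partial correlation of $z_j$ and $z_l$ given $z_K$.

In the centred version the diagonal of $M$ is algebraic, so $\mathfrak g_0=0$. Thus the projection of $\mathfrak h$ on the basic entries is $\mathfrak g_0$ in the intercept version and $\mathfrak g_1$ in the centred version.

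**Lemma 5.** *Every complex linear relation among basic entries that holds on $\mathfrak h$ also holds among the attached forms. The forms of the true blocks are linearly independent over $\mathbb C$.*

*Proof.* We use the following result (Ax, 1971; Rosenlicht, 1976, Proposition 4). If $c_i\in\mathbb C$, $u_i\in\mathbb F^\times$ and $v\in\mathbb F$ satisfy $\sum_ic_i\,\xi u_i/u_i+\xi v=0$ for every derivation $\xi$, then $v\in\mathbb C$. The usual statement takes the $c_i$ independent over $\mathbb Q$. One reduces to it by choosing a basis of the group they generate.

In the intercept version, (5) shows that a basic entry of $2\omega(\xi)$ is $\xi u/u+\xi q_J$, with $u=M_{JJ}^2\det\Omega[J]$. In the centred version, $M_{KJ}/M_{KK}=(2/\pi)\arcsin\rho$. A basic entry of $(\pi/2)\omega(\xi)$ is then $\xi(\arcsin\rho)-\varpi(\xi)$, and $i\varpi(\xi)=\xi u/u$ with $u=\sqrt{1-\rho^2}+i\rho$. In both versions, the quoted result makes the exact and logarithmic parts of a relation vanish separately. This proves the first claim.

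For $J\ne\emptyset$, the polynomial $\det\Omega_\psi[J]$ is irreducible in $\mathbb C[\theta]$. Indeed, it is multilinear in the coordinates $\sigma_j^2$, $j\in J$, with leading coefficient one, so a factorization would split these coordinates into two nonempty groups. Set $\Gamma=0$ and $\Lambda\Lambda^\top=1_p1_p^\top$, which is possible since $d\ge1$. The polynomial becomes $(1+\sum_{j\in J}\sigma_j^{-2})\prod_{j\in J}\sigma_j^2$, which has no such factorization. These polynomials are also pairwise nonproportional, since the variables they involve determine $J$ and $\psi$.

In the intercept version, $q_J(\Omega_\psi)$ is a nonpolynomial rational function with denominator $\det\Omega_\psi[J]$. These functions have distinct poles, so their differentials are independent.

In the centred version, let $v_j,v_l,c$ be the conditional variances and covariance given $z_K$. Then
$$
\varpi=\frac{dc-\tfrac12c\,d\log(v_jv_l)}{\sqrt{\det\Omega_\psi[J]/\det\Omega_\psi[K]}} .
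$$
The numerator is a rational form, and it is nonzero because $\rho$ is not constant. The radicands lie in distinct square classes of $\mathbb C(\theta)$. Their square roots are therefore linearly independent over $\mathbb C(\theta)$, and the claim follows. ∎

For nonempty $K\in\mathcal P$ with $|K|\le2$, let $\chi_K$ denote $q_K$ in the intercept version and the correlation on $K$ in the centred version. Let $\varpi_K$ be the attached form. The shape on a pair $P$ is algebraic over the $\chi_K$ with $K\subset P$. In the intercept version this follows from
$$
q_{\{j\}}=1/\Omega_{jj},\qquad q_{\{j,l\}}(\Omega_{jj}\Omega_{ll}-\Omega_{jl}^2)=\Omega_{jj}+\Omega_{ll}-2\Omega_{jl}.
$$
Write $e^\psi_{KJ}$ for the matrix unit at position $(K,J)$ of the true block $\psi$.

**Lemma 6.**

*(a) For every $\psi$ and $K\subsetneq J$ in $\mathcal P$, some element of $\mathfrak g_m$ has true part $e^\psi_{KJ}$, where $m$ is the degree of $(K,J)$.*

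*(b) Let $J$ have level $m\ge2$ and contain a pair on which the shape of $\Omega_\psi$ is not in $\mathbb K$. Then some element of $\mathfrak g_m$ has zero rival part and agrees with $e^\psi_{\emptyset J}$ in row $\emptyset$ of every true block.*

*(c) Let $J\in\mathcal P$ have level $m\ge1$ and $|J|\le2$. If $H^\psi_{\emptyset J}=H^{\psi'}_{\emptyset J}$ for all $H\in\mathfrak g_m$, then $\varpi^\psi_J=\varpi^{\psi'}_J$.*

*Proof.* (a) By taking brackets along a chain from $K$ to $J$, we may assume $m=1$. In the centred version, Lemma 5 then gives the claim.

In the intercept version, Lemma 5 says that the true basic entries are independent linear functions on $\mathfrak g_0$. Thus the true positions of degree one have distinct weights under the bracket action of $\mathfrak g_0$. Since $\mathfrak g_1$ is the sum of its weight spaces, it suffices to show that $H^\psi_{KJ}$ does not vanish identically on $\mathfrak g_1$.

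Suppose it does, with $J=K\cup\{j\}$, and drop the superscript. Put $\lambda(H)=H_{JJ}-H_{KK}$, a nonzero linear function on $\mathfrak h$. Commutators have zero diagonal, so
$$
0=[H,H']_{KJ}=H_{KJ}\lambda(H')-H'_{KJ}\lambda(H)\qquad(H,H'\in\mathfrak h).
$$
Hence $H_{KJ}=\kappa\lambda(H)$ on $\mathfrak h$ for a constant $\kappa$. Consider
$$
x=\frac{M_{KJ}+\kappa M_{KK}}{M_{JJ}}=\sqrt v\;\frac{2\Phi(w)-1+\kappa}{2\phi(w)},
$$
where $v$ and $w\sqrt v$ are the variance and mean of $z_j$ given $z_K=0$. The term $\mathbf M\omega(\xi)$ in (6) multiplies the numerator and denominator of the first fraction by the same factor $\omega(\xi)_{JJ}$. So $\xi x$ is given by the chain rule. Every derivation that kills $\theta$ therefore kills $x$, and $x$ is algebraic over $\mathbb C(\theta)$.

Vary only $\sigma_j^2$, keeping the other coordinates generic. Then $w$ is a nonzero constant times $v^{-1/2}$, so $\{2\Phi(w)-1+\kappa\}/\phi(w)$ is an algebraic function of $w$. It is entire, hence a polynomial. But it grows faster than every polynomial in at least one real direction. This contradiction proves (a).

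(b) Some nonempty subset $K$ of the pair has $\chi^\psi_K\notin\mathbb K$. Derivations vanishing on $\mathbb K$ annihilate all rival forms, so $\varpi^\psi_K$ is not a linear combination of them. By Lemma 5, some $X$, in $\mathfrak g_0$ or $\mathfrak g_1$ according to the version, has zero rival part and a nonzero value in the corresponding basic entry.

In the intercept version, replace $X$ by its bracket with an element from (a) with true part $e^\psi_{\emptyset K}$. The true part of the new $X$ is a nonzero multiple of $e^\psi_{\emptyset K}$, which settles the case $K=J$.

In all remaining cases $K\ne J$ and $X^\psi_{\emptyset K}\ne0$. Bracket $X$ with an element whose true part is $e^\psi_{KJ}$. The result has zero rival part, and its only nonzero entry in a row $\emptyset$ is $X^\psi_{\emptyset K}$, in column $J$ of block $\psi$. Rescale it.

(c) In the centred version this is Lemma 5. In the intercept version, take $Y$ with true part $e^\psi_{\emptyset J}$. The hypothesis gives $Y^{\psi'}_{\emptyset J}=1$. Applying it to $[X,Y]$ gives $X^\psi_{JJ}=X^{\psi'}_{JJ}$ for all $X\in\mathfrak g_0$, and Lemma 5 applies. ∎

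### 3.3 Counting the parameters of a rival

We need two facts about the matrix $\Pi=(\pi_{s\psi})$, whose rows we denote by $\pi_s$.

1. Any $S$ columns of $\Pi$ are linearly independent over $\mathbb F$. To see this, specialize the $\alpha_s$ to the corresponding vertices of the cube.
2. The $Sk$ vectors $\partial\pi_s/\partial\alpha_{sh}$ are linearly independent over $\mathbb F$. Since $S\le2^{\lfloor k/3\rfloor}$, we can specialize the $\alpha_s$ to vertices at mutual Hamming distance at least three. Each vector is then supported on an edge, and the far ends of these edges are distinct and are not among the chosen vertices. This use of codes is standard for Segre varieties (Catalisano et al., 2002).

Let $\mathcal G$ be the graph of those pairs on which the shapes of all $\Omega_\psi$ lie in $\mathbb K$. For a pair $\{j,l\}\notin\mathcal G$, at least $S$ values of $\psi$ give a shape outside $\mathbb K$.

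Indeed, choose a derivation $\xi$ vanishing on $\mathbb K$ that does not kill one of these shapes. In the intercept version, its value on an entry of $\Omega_\psi$ is affine in $\psi$. In the centred version, it kills the correlation exactly when
$$
2\Omega_{jj}\Omega_{ll}\,\xi\Omega_{jl}-\Omega_{jl}\,\xi(\Omega_{jj}\Omega_{ll})=0,
$$
and the left side has degree at most three in $\psi$. A nonzero function of degree at most three on the cube is nonzero at $\max(1,2^{k-3})\ge S_k$ or more vertices. To see this, fix the variables outside a maximal monomial of its multilinear form.

Call $J\in\mathcal P$ *exposed* if it has level at least two and contains a pair outside $\mathcal G$. Let $g_m$ be the number of unexposed sets of level $m\ge1$, and put $g=\sum_mg_m$.

For each $\psi$ and each $J$ of level $m\ge1$, choose an element of $\mathfrak g_m$ that agrees with $e^\psi_{\emptyset J}$ in the true rows $\emptyset$. Use Lemma 6(b) when it applies, and Lemma 6(a) otherwise. Lift this element to $H\in\mathfrak h$ with no part of lower degree. Then $V(H)$ vanishes at levels below $m$. At level $m$, these vectors are the columns of a matrix
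$$
W_m=\Pi\otimes I-Z_m ,
$$
where $Z_m$ has entries in $\mathbb K$. The columns of $Z_m$ obtained from Lemma 6(b) are zero. By block triangularity and Lemma 4,
$$
R:=\sum_m\operatorname{rank}W_m\le N'-N+\tau . \tag{8}
$$

If $J$ is exposed, fact 1 shows that the column space of $W_m$ contains all $S$ coordinate vectors indexed by $(s,J)$. Hence
$$
R\ge S(T-g)+\sum_m\operatorname{rank}W_m^\circ,
$$
where $W_m^\circ$ keeps the rows and columns of the unexposed sets.

Let $\mathcal S_m$ be the set of studies in which some left null vector of $W_m^\circ$ is nonzero. For a set $\mathcal S$ of studies, let $\tau(\mathcal S)$ be the transcendence degree of $(\alpha_s)_{s\in\mathcal S}$ over $\mathbb K$. We claim that
$$
\operatorname{rank}W_m^\circ\ge g_m(S-|\mathcal S_m|)+\tau(\mathcal S_m). \tag{9}
$$
Rows of studies outside $\mathcal S_m$ occur in no linear relation, which gives the first term.

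For the second term, choose a left null vector $c$ that is nonzero in every study of $\mathcal S_m$. If $\xi$ vanishes on $\mathbb K$, differentiating $c^\top W_m^\circ=0$ gives
$$
c^\top(\xi\Pi\otimes I)=-(\xi c)^\top W_m^\circ .
$$
The right side lies in the span of the rows from $\mathcal S_m$. By fact 2, the left side vanishes exactly when $\xi\alpha_s=0$ for all $s\in\mathcal S_m$. As $\xi$ varies, it thus fills a space of dimension $\tau(\mathcal S_m)$. This proves (9).

Put $\mathcal S^*=\bigcup_m\mathcal S_m$ and $r=S-|\mathcal S^*|$. Write $B-t$ for the transcendence degree of $(\bar C,\bar\Gamma)$ over $\mathbb K$, so that $t\ge0$. Then
$$
\tau\le B-t+rk+\tau(\mathcal S^*),\qquad R\ge S(T-g)+rg+\tau(\mathcal S^*).
$$
Substituting in (8) gives
$$
N'\ \ge\ t+S(T-g)+rg+(S-r)k. \tag{10}
$$

**The case $g\le k$.** Here (10) gives $N'\ge ST+t$. Thus $N'=ST$ and $t=0$, which implies alternative (i).

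**The case $g>k$.** For any graph $\mathcal H$ on the $p$ variables, define $g(\mathcal H)$ as above. Let $b(\mathcal H)$ be the transcendence degree over $\mathbb C$ of all true shapes on the pairs of $\mathcal H$. Put
$$
Q(\mathcal H)=b(\mathcal H)+S\{T-g(\mathcal H)\}+Sk .
$$
The shapes on $\mathcal G$ lie in $\mathbb K$ and are algebraic over $\mathbb C(\bar C,\bar\Gamma)$. Hence $t\ge b(\mathcal G)$, and (10) yields
$$
Q(\mathcal G)+r(g-k)\le N'\le\min(N,ST). \tag{11}
$$

For the complete graph, Lemma 2 gives $b=B$, so $Q=N$. For the empty graph, $Q=S(T-n_1+k)$, where $n_1\le\binom p2$ is the number of sets of level one. If $k>n_1$, this exceeds $ST$. If $k\le n_1$, it exceeds $N$, because for $p\ge11$
$$
B+n_1\le\binom{p+1}2+(p+1)\binom p2<2^{p-1}-1\le T .
$$
By (11), the empty graph does not minimize $Q$.

Transcendence degree is submodular. The function $g$ is supermodular, being a constant plus a sum of products of edge indicators. Thus $Q$ is submodular, and its minimizers are closed under intersection.

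Since $Q$ is invariant under permutations of the variables, so is its smallest minimizer. That graph is therefore empty or complete, and we have excluded the empty graph. So the complete graph is the only minimizer. Now (11) forces $\mathcal G$ to be complete, $N'=N$ and $r=0$. In particular $t=B$ and $\tau=\tau(\mathcal S^*)$.

It remains to show that $\tau=0$. Otherwise, some study $s$ has $\tau(\{s\})>0$. If $s\notin\mathcal S_m$ for some level $m$, then (9) gives $R\ge g_m+\tau(\mathcal S^*)>\tau$. If instead $s\in\mathcal S_1\cap\mathcal S_2$, submodularity gives
$$
R\ge\sum_m\tau(\mathcal S_m)\ge\tau(\mathcal S^*)+\tau(\{s\})>\tau .
$$
Both conclusions contradict (8). So $\tau=0$, and Lemma 4 gives $V(H)=0$ for all $H\in\mathfrak h$.

### 3.4 Matching the components

We continue with the case $g>k$, assuming now that $N(d',k')\le N$. Then $N'=N(d',k')$, so the entries of $\bar\Gamma'$ and $\alpha'$ are algebraically independent over $\mathbb C(\bar C')$. In particular, for each $s$, the weights $\pi'_{s\psi'}$ are linearly independent over $\mathbb C$.

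Since $V$ vanishes on $\mathfrak h$, every $H\in\mathfrak g_m$ and every $J$ of level $m\ge1$ satisfy
$$
\sum_\psi\pi_{s\psi}H^\psi_{\emptyset J}=\sum_{\psi'}\pi'_{s\psi'}H^{\psi'}_{\emptyset J}.
$$
By Lemma 6(a), there are constants $a_{\psi\psi'}$ such that $\pi_{s\psi}=\sum_{\psi'}a_{\psi\psi'}\pi'_{s\psi'}$ for all $s$. Substitute this back, and use linear independence and the fact that weights sum to one. This gives
$$
H^{\psi'}_{\emptyset J}=\sum_\psi a_{\psi\psi'}H^\psi_{\emptyset J},\qquad \sum_\psi a_{\psi\psi'}=1. \tag{12}
$$

Take $J$ of level two, and let $\nu$ be the number of sets $K\in\mathcal P$ strictly between $\emptyset$ and $J$. For $X,Y\in\mathfrak g_1$, in any block,
$$
[X,Y]_{\emptyset J}=\sum_K(X_{\emptyset K}Y_{KJ}-Y_{\emptyset K}X_{KJ}).
$$
Put $H=[X,Y]$ in (12). The left side is an alternating form on $\mathfrak g_1$ of rank at most $2\nu$. By Lemma 6(a), the true entries of degree one are independent on $\mathfrak g_1$. So the right side has rank $2\nu$ times the number of nonzero $a_{\psi\psi'}$.

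For each $\psi'$ there is therefore exactly one nonzero coefficient, and it equals one. Denote its index by $\varsigma\psi'$. The map $\varsigma$ is onto because no $\pi_{s\psi}$ is zero.

Lemma 6(c) now gives $\varpi^{\psi'}_J=\varpi^{\varsigma\psi'}_J$ for $|J|\le2$. For $J$ of level one, the rival forms $\varpi_J^{\psi'}$ are distinct. Indeed, for $j\in J$, the derivation $\partial/\partial\bar\gamma'_{jh}$ annihilates such a form exactly when $\psi'_h=0$. Hence $\varsigma$ is bijective, $k'=k$, and $\pi'_{s\psi'}=\pi_{s,\varsigma\psi'}$.

The ratio of rival weights along an edge of the cube depends only on the direction of the edge. The true odds $\alpha_{sh}/(1-\alpha_{sh})$ are multiplicatively independent. The increment of $\varsigma$ along an edge therefore also depends only on its direction, so $\varsigma$ is affine.

Finally, evaluate the equal forms at $\partial/\partial\alpha_{sh}$. The true forms vanish there, so the $\chi^{\psi'}_J$ do not depend on $\alpha$. Neither do the rival shapes, which are algebraic over them. The identity $F=F'$ now reads
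$$
\sum_{\psi'}\pi_{s,\varsigma\psi'}\{f_J(\Omega_{\varsigma\psi'})-f_J(\Omega'_{\psi'})\}=0 ,
$$
and the terms in braces do not depend on $\alpha$. The weights are linearly independent polynomials in $\alpha_s$, so each term in braces vanishes. The moments with $|J|\le2$ determine the shapes, which proves alternative (ii). ∎

## 4 Illustrations

Consider the centred model with $p=11$, one study and one shared factor. Then $N=11+12k$ and $T=1023$. Theorem 2 gives generic global identifiability for $1\le k\le84$, with no help from study labels. For $k\ge85$, Theorem 1 shows that no shared correlation is generically identified, and Corollary 1 gives information switching on a set of positive measure. The value $84$ already exceeds the $66$ free entries of a latent covariance matrix.

The bird analysis of Bortolato and Canale uses the centred model with $p=50$ and $S=200$, and selects $d=k=5$. This model has $N=1490$ parameters, so Theorem 2 applies. With five shared factors, it continues to apply up to about $4.5\times10^{14}$ specific factors. This is a statement about population laws. It does not say how accurately about five visits per location can estimate them.

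## 5 Discussion

For $p\ge11$ and $d,k\ge1$, the only obstruction to generic local identification of probit APAFA is the size of the contingency tables. Identification is global, among models that are no larger, as soon as there is one cell probability to spare. In particular, thresholding preserves enough of the non-Gaussianity of Bernoulli–Gaussian factors to fix their rotation and to separate them from the shared part.

Several cases remain outside these results. We have not treated $p\le10$ or true models without a shared factor, and for $N=ST$ we have not determined the number of equivalent parameters. The statements are generic, so they do not cover true parameters with deterministic switches or prescribed zero loadings. Finally, the proof gives no rate of estimation, and quantifying the information available with many small studies is a separate problem.
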